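# Online Pricing with Vanishing Perturbations: The Exact Trade-off between Exploration Cost and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who fits a linear demand curve by least squares and always charges the price that looks best can fail to learn. The standard remedy is to perturb that price, which gives up some estimated revenue. Existing guarantees bound the regret by $\widetilde{\mathcal O}(T^{1-b})$ when this exploration cost grows as $T^b$, $0<b\le 1/2$, and give nothing when it is finite. We determine the optimal trade-off under Gaussian noise. If the cost incurred between days $T$ and $2T$ is $\mathcal O(T^b)$, with $-1<b\le1/2$, the best regret exponent is $(2-b)/3$. A perturbation schedule drawn in advance attains this exponent, and no adaptive policy improves on it outside a null set of demand curves. In particular, a finite total exploration cost suffices for $\widetilde{\mathcal O}(T^{2/3})$ regret. We also give a necessary and sufficient condition on a decreasing perturbation schedule for the price to converge to the optimum. For perturbations of size $t^{-a}$, the threshold is $a=1$.

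## I. Introduction

Pricing under an unknown demand curve is a basic problem in online learning. The simplest approach is to estimate the curve by least squares every day and charge the price that is optimal for the estimate [2]. This greedy rule can settle on a wrong price, because its prices stop varying before the slope has been identified [3], [4]. Lobo and Boyd [5] proposed adding a small random perturbation. Deviations of order $t^{-1/4}$ on day $t$ are now known to give the optimal regret $\widetilde{\mathcal O}(\sqrt T)$ [6], [7].

Each deviation gives up revenue according to the seller's own estimate. We call this amount the *exploration cost*. Unlike regret, it is observable. It is also the subsidy that a platform would have to pay a myopic seller to accept the price. It is therefore useful to know how little of it is needed.

Existing analyses count only the information supplied directly by the deviations. For perturbations of size $t^{-a}$ with $1/4\le a<1/2$, Walton and Zhang [7] obtain regret $\mathcal O(T^{2a}\log T)$. This becomes linear as $a$ approaches $1/2$, beyond which the perturbations have finite total cost. To our knowledge, three questions have remained open. Is this trade-off the true one? Is an infinite exploration cost necessary for learning? How fast may the perturbations vanish?

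Our starting point is the work of Muthirayan and Khargonekar [1] on baselines in demand response. They combine least squares with a preannounced price perturbation of finite total cost. Their analysis rests on an exact formula for the influence of one observation on later estimates, which measures a consumer's incentive to manipulate the data. We make the same calculation for the greedy price. Here the influence determines how far the demand noise moves the next price, and that price determines the next influence. A perturbation keeps the influence from dying out, and the noise then produces far more price variation than the perturbation itself.

**Contribution**: We answer all three questions for linear demand with Gaussian noise. The table gives regret exponents when the exploration cost between days $T$ and $2T$ is $\mathcal O(T^b)$.

| Exploration cost | Earlier upper bound | This paper |
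|---|---|---|
| $b=1/2$ | $1/2$ | $1/2$ |
| $0<b<1/2$ | $1-b$ | $(2-b)/3$, optimal |
| finite in total | none below $1$ | $2/3$, optimal |
| $-1<b\le 0$ | none below $1$ | $(2-b)/3$, optimal |
| $b<-1$ | none below $1$ | linear regret is unavoidable |

The upper bounds hold for every admissible demand curve. The lower bounds hold for every policy and almost every curve. We also show that, for almost every curve, decreasing perturbation sizes $\nu_t$ lead to the optimal price exactly when $\sum_t\nu_t^\kappa=\infty$ for every $\kappa\in(0,1)$.

### A. Related Works

*Forced dispersion.* Controlled variance pricing [4], constrained iterated least squares [6] and perturbed pricing [7], [8] enforce a lower bound on the spread of past prices and then apply a least-squares error bound such as that of [9]. This route requires a forced spread that grows faster than $\log T$.

*Incomplete learning.* Failure of the greedy rule with positive probability is shown in [3], [4], and is characterized for finite reward structures in [10]. Kaji, Kandori and Yamamoto [11] recently showed that optimal Bayesian policies, myopic or forward-looking, learn incorrectly with prior-predictive probability one in a class of models that includes pricing. We therefore do not claim failure without exploration as new. Our lower bound concerns arbitrary policies with a positive exploration budget. Greedy pricing can succeed when outside covariates supply variation [12], but our model has none.

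*Paying for exploration.* Compensating myopic agents for their estimated loss is studied in [13]. With finitely many arms, logarithmic compensation is necessary and sufficient for logarithmic regret [14]. We obtain the trade-off for a continuum of prices.

*Techniques.* Besides the influence calculation of [1], we use the Bayesian embedding of least squares [15], [16] and a discrete form of Tanaka's local-time formula. Our recursion resembles Kesten's random difference equations [17], which suggested the use of fractional moments. The final step from small dispersion to large regret is a pathwise form of an argument in [6].

**Notation**: $\widetilde{\mathcal O}$ hides logarithmic factors. The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure asymptotic statements they may depend on the sample path. In bounds on conditional expectations they are deterministic.

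## II. Pricing Formulation

### A. Pricing Setting

On day $t$ the seller charges $p_t\in[\ell,h]$, where $0<\ell<h$, and observes
$$D_t=\alpha-\beta p_t+\epsilon_t .$$
The $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The unknown parameter $\theta=(\alpha,\beta)$ lies in the open set
$$\Theta=\{(\alpha,\beta):\ \beta>0,\ \ \ell<\alpha/(2\beta)<h,\ \ \alpha-\beta h>0\}.$$
Thus mean demand is positive, and the optimal price $p^*=\alpha/(2\beta)$ is interior.

Two initial prices $p_1\ne p_2$ are fixed. For $t\ge2$, *step $t$* consists of choosing $p_{t+1}$ and observing $D_{t+1}$. A policy is any rule, possibly randomized, that chooses prices from the past data. We write $\mathcal F_t$ for the history through day $t$, and $\mathcal G_t$ for this history together with the choice of $p_{t+1}$.

### B. Least-Squares Model

Let $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$ be the least-squares estimate from the first $t$ days. Let $\bar p_t,\bar D_t,\bar\epsilon_t$ denote averages over those days. Define the dispersion, the price offset and the prediction error by
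$$J_t=\sum_{j\le t}(p_j-\bar p_t)^2,\qquad x_t=p_{t+1}-\bar p_t,\qquad e_t=D_{t+1}-(\hat\alpha_t-\hat\beta_tp_{t+1}).$$
The standard identities are
$$J_{t+1}=J_t+\tfrac{t}{t+1}x_t^2,\qquad \bar D_t=\hat\alpha_t-\hat\beta_t\bar p_t=\alpha-\beta\bar p_t+\bar\epsilon_t, \tag{1}$$
$$e_t=\epsilon_{t+1}+m_t,\qquad m_t=(\hat\beta_t-\beta)x_t-\bar\epsilon_t. \tag{2}$$
Since prices are bounded, $0<J_2\le J_t\le Ct$ and $J_{t+1}\le CJ_t$.

Lai and Wei [9, Lemma 1] bound the squared error of the fitted values by the logarithm of the largest eigenvalue of the design matrix, up to a constant. In our setting their result states that, under any policy, almost surely,
$$t\bar\epsilon_t^2+J_t(\hat\beta_t-\beta)^2=\mathcal O(\log t). \tag{3}$$
In particular, $\|\hat\theta_t-\theta\|^2=\mathcal O(\log t/J_t)$.

The greedy price is $g_t=\hat\alpha_t/(2\hat\beta_t)$. We call step $t$ *regular* if $\hat\beta_t>0$ and $\ell<g_t<h$. On a regular step we write $u_t=p_{t+1}-g_t$.

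### C. Seller's Objective

The regret is the loss in mean revenue,
$$R_T=\beta\sum_{t\le T}(p_t-p^*)^2=\beta J_T+\beta T(\bar p_T-p^*)^2. \tag{4}$$
The exploration cost of step $t$ is the loss in estimated revenue,
$$s_t=\max_{p\in[\ell,h]}p(\hat\alpha_t-\hat\beta_tp)-p_{t+1}(\hat\alpha_t-\hat\beta_tp_{t+1}).$$
On a regular step, $s_t=\hat\beta_tu_t^2$. Let
$$S(n)=\sum_{n\le t<2n}s_t ,$$
and let $S^\circ(n)\le S(n)$ be the same sum over regular steps only. The seller wants the smallest regret subject to $S(n)=\mathcal O(n^b)$.

*Remark 1 (Cost Definition).* For $b>0$, the constraint says that the cumulative cost is $\mathcal O(T^b)$. For $b<0$, it says that the total cost is finite and that the part incurred after day $T$ is $\mathcal O(T^b)$. Our upper bounds charge every step. Our lower bound holds even if irregular steps are free.

## III. Perturbed Least-Squares Pricing

The algorithm adds a perturbation of prescribed size and random sign to the greedy price. The whole sequence of perturbations can be drawn before the first day.

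> **Algorithm 1: Perturbed Least-Squares Pricing**
>
> **Input:** a positive nonincreasing sequence $\nu_t\to0$.
>
> Draw independent uniform signs $\xi_t\in\{-1,1\}$. Charge $p_1$ and $p_2$. For $t=2,3,\dots$:
> 1. Compute the least-squares estimate $\hat\theta_t$.
> 2. If step $t$ is regular, charge the projection of $g_t+\nu_t\xi_t$ onto $[\ell,h]$.
> 3. Otherwise, charge an endpoint of $[\ell,h]$ that is farthest from $\bar p_t$.

In the analysis, $\xi_t$ is revealed at step $t$. Our first result is the regret guarantee.

**Theorem 1.** *For every $\theta\in\Theta$, Algorithm 1 satisfies the following almost surely.*

*(a) If $\nu_t=\delta t^{-a}$ with $\delta>0$ and $1/4\le a<1$, then*
$$S(n)=\mathcal O(n^{1-2a}),\qquad R_T=\mathcal O\big(T^{(1+2a)/3}\log^3T\big).$$
*(b) If $\nu_t=\delta/(\sqrt t\log t)$, then $\sum_ts_t<\infty$ and $R_T=\mathcal O(T^{2/3}\log^4T)$.*

With $b=1-2a$, the regret exponent in (a) is $(2-b)/3$. The next result shows that it cannot be improved.

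**Theorem 2.** *Fix any policy and any $b\le1/2$. For Lebesgue-almost every $\theta\in\Theta$, the following hold almost surely on the event $\{S^\circ(n)=\mathcal O(n^b)\}$.*

*(a) If $b\ge-1$, then*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\frac{2-b}{3}.$$
*(b) If $b<-1$, then $p_t$ converges to a price other than $p^*$, so $R_T/T$ has a positive limit.*

A finite total cost implies $S^\circ(n)=\mathcal O(1)$, so the exponent $2/3$ in Theorem 1(b) is also optimal. The last result locates the boundary between learning and failure.

**Theorem 3.** *Fix the input of Algorithm 1. For Lebesgue-almost every $\theta\in\Theta$, the following dichotomy holds. If*
$$\sum_t\nu_t^\kappa=\infty\quad\text{for every }\kappa\in(0,1), \tag{5}$$
*then $\hat\theta_t\to\theta$ and $p_t\to p^*$ almost surely. Otherwise, $p_t$ converges almost surely to a price other than $p^*$.*

*Remark 2 (Threshold).* The schedules $1/t$ and $1/(t\log^2t)$ satisfy (5), while $t^{-1.01}$ does not. The exponentially decaying size used in [1] also falls on the failing side. There is no conflict with that work, whose optimal price is known in advance.

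*Remark 3 (Endpoint Rule).* Line 3 prevents the price from sticking at an endpoint, which is the failure exhibited in [4]. Under Theorem 1 it is executed only finitely often.

For $a<1/2$ it is unnecessary. Suppose that irregular steps instead perturb and project the myopically best price, as in the usual perturbed rule. At every late step one of the two signs gives $|x_t|\ge\nu_t/2$, so $J_t\ge ct^{1-2a}$ for large $t$. Then $\hat\theta_t\to\theta$ by (3), and the proof below applies with no exceptional late steps. Thus the exponent for that rule also improves from $2a$ to $(1+2a)/3$.

## IV. Regret Analysis

### A. The Influence of One Observation

The central quantity is
$$w_t=\frac1t\Big(\frac{\hat\alpha_t}{2}\sum_{j\le t}D_j-\hat\beta_t\sum_{j\le t}p_jD_j\Big).$$
The normal equations give $\sum_{j\le t}(p_j-\bar p_t)D_j=-\hat\beta_tJ_t$. Hence, on a regular step,
$$w_t=\frac{\hat\beta_t}{t}\sum_{j\le t}(g_t-p_j)D_j=\hat\beta_t\bar D_t(g_t-\bar p_t)+\frac{\hat\beta_t^2J_t}{t}. \tag{6}$$
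So $w_t$ is proportional to the gap between the greedy price and the sales-weighted average of past prices.

Call step $t$ *$M$-good* if it is regular and $\hat\beta_t,\bar D_t\in[1/M,M]$. On such a step, (6) gives
$$x_t=u_t+\frac{w_t}{\hat\beta_t\bar D_t}-\frac{\hat\beta_tJ_t}{t\bar D_t}. \tag{7}$$

**Lemma 1.** *Under any policy, on an $M$-good step,*
$$\frac{t+1}{t}\,w_{t+1}=w_t+\Delta_t,\qquad \Delta_t=\frac{y_te_t}{J_{t+1}}+r_t,\qquad y_t=A_tw_t+B_tu_t,$$
*where*
$$A_t=\frac{\bar p_t}{2\hat\beta_t},\qquad B_t=\frac{\bar p_t\bar D_t}{2}-\frac{\hat\beta_tJ_t}{t},\qquad |r_t|\le\frac Ct\Big(\frac{|w_t|}{J_{t+1}}+|u_t|\Big)(1+e_t^2).$$
*Moreover, $c\le A_t\le C$ and $|B_t|\le C$. The constants depend only on $M,\ell,h,J_2$.*

*Proof.* Drop the index $t$, and use primes for index $t+1$. Put
$$d=p_{t+1}-\bar p'=\frac{tx}{t+1},\qquad \widetilde D=\hat\alpha-\hat\beta\bar p'=\hat\beta(2g-\bar p')=\bar D-\frac{\hat\beta x}{t+1}.$$
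The least-squares update is
$$\bar D'=\widetilde D+\frac{e}{t+1},\qquad \hat\beta'=\hat\beta-\frac{de}{J'},\qquad \hat\alpha'=\bar D'+\hat\beta'\bar p'.$$
Since $J'=J+xd$, we have $\hat\beta J'+(t+1)\widetilde Dd=\hat\beta J+t\bar Dx$. Using (7) in the last equality below, we obtain
$$\frac{\hat\alpha'}2-g\hat\beta'=\frac{\hat\beta J'+(t+1)\widetilde Dd}{2\hat\beta(t+1)J'}\,e=\frac{t\,(w+\hat\beta\bar Du)}{2\hat\beta^2(t+1)J'}\,e. \tag{8}$$
By the definition of $w'$ and (6),
$$(t+1)w'=(t+1)\bar D'\Big(\frac{\hat\alpha'}2-g\hat\beta'\Big)+\hat\beta'\Big(\frac{tw}{\hat\beta}-uD_{t+1}\Big).$$
Substitute (8) and use $\widetilde D/(2\hat\beta)-d=\bar p'/2-u$. This gives
$$\Delta=\frac e{J'}\Big[\frac{\bar p'}{2\hat\beta}\,w+\frac{\widetilde D\bar D-2w}{2\hat\beta}\,u\Big]+\frac{(w+\hat\beta\bar Du)e^2}{2\hat\beta^2(t+1)J'}-\frac{u\hat\beta'D_{t+1}}{t}.$$
By (6), $2w=\bar D^2-\hat\beta\bar p\bar D+2\hat\beta^2J/t$. The two coefficients in the bracket are therefore
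$$A+\frac{x}{2\hat\beta(t+1)}\qquad\text{and}\qquad B-\frac{x\bar D}{2(t+1)}.$$
Both $|\hat\beta'|$ and $|D_{t+1}|$ are at most $C(1+|e|)$, which proves the bound on $r_t$. The bounds on $A_t$ and $B_t$ follow from their definitions and $J_t\le Ct$. ∎

*Remark 4.* The left side of (8) equals $\hat\beta_{t+1}(g_{t+1}-g_t)$. Thus (8) is the influence of one observation on the greedy price, the counterpart of the baseline derivative in [1, Lemma 2]. When $u_t=0$, the state $w_t=0$ is absorbing and new data do not move the price. A perturbation allows the noise to move $w_t$ away from zero.

### B. The Upper Bound

We first record two properties of the algorithm.

**Lemma 2.** *Fix $\theta\in\Theta$. There are deterministic constants $M$ and $c_0>0$ such that the following hold under Algorithm 1.*

*(i) Almost surely, every sufficiently late step with $|x_t|\le c_0$ or $\|\hat\theta_t-\theta\|\le c_0$ is $M$-good.*

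*(ii) On an $M$-good step with $\nu_t\le c_0$ and $J_t\le c_0t$, at least one value of $\xi_t$ gives $|y_t|\ge c_0(|w_t|+\nu_t)$.*

*Proof.* (i) By (1), eventually $\bar D_t\in[(\alpha-\beta h)/2,\alpha]$. The case $\|\hat\theta_t-\theta\|\le c_0$ follows because $\Theta$ is open.

An irregular step has $|x_t|\ge(h-\ell)/2$. So, for small $c_0$, a step with $|x_t|\le c_0$ is regular. On such a step,
$$\hat\beta_t=\frac{\bar D_t}{\bar p_t+2(x_t-u_t)},$$
and the denominator eventually lies in $[\ell/2,2h]$.

(ii) For small $c_0$, we have $B_t\ge\ell/(4M)$, and at most one of $g_t\pm\nu_t$ is changed by the projection. The two possible values of $u_t$ thus lie in $[-\nu_t,\nu_t]$ and differ by at least $\nu_t$. Let $Y$ be the larger value of $|y_t|$. Then $Y\ge B_t\nu_t/2$ and $A_t|w_t|\le Y+B_t\nu_t\le3Y$. Decreasing $c_0$ if necessary proves the claim. ∎

Over $n$ days, perturbations of size $\nu$ directly supply dispersion $n\nu^2$. The next lemma shows that small perturbations lead to the much larger dispersion $(n\nu)^{2/3}$, up to logarithms.

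**Lemma 3.** *Suppose that $\nu_{2n}\ge\nu_n/4$ for large $n$. Under Algorithm 1, for every $\theta\in\Theta$, almost surely for all large $n$,*
$$J_{2n}\ge\frac{c\,\min\{(n\nu_n)^{2/3},\sqrt n\}}{\log^2n}.$$

*Proof.* Take $M$ from Lemma 2. Write $\nu=\nu_n$ and $z_t=|w_t|+\nu$. We use the convex function
$$F(v)=|v|-\nu\log(1+|v|/\nu),\qquad F'(v)=\frac{v}{|v|+\nu},\qquad F''(v)=\frac{\nu}{(|v|+\nu)^2}.$$

*Concentration.* Let $\phi_t$ be either the constant $1$ or $F'(w_t)$. Set $k_t=\phi_ty_t/J_{t+1}$ on $M$-good steps, and $k_t=0$ otherwise. These variables are bounded and $\mathcal G_t$-measurable. For a fixed interval $I$, the Gaussian exponential martingale gives
$$\mathbb P\Big(\Big|\sum_Ik_t\epsilon_{t+1}\Big|\ge\lambda,\ \sum_Ik_t^2\le v\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sigma^2v}\Big).$$
Take a union bound over the intervals $I\subseteq[n,2n)$ and the dyadic values of $v$ in $[n^{-2},Cn]$. By Borel–Cantelli, almost surely, for all large $n$ and all such $I$,
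$$\Big|\sum_Ik_t\epsilon_{t+1}\Big|\le C\Big[\Big(n^{-2}+\sum_Ik_t^2\Big)\log n\Big]^{1/2}. \tag{9}$$

Call a step *active* if $|e_t|\ge\sigma/2$ and $\xi_t$ is the sign that maximizes $|y_t|$. On ties and irregular steps, take this sign to be $+1$. Given $\mathcal G_t$, the variable $e_t$ is Gaussian with variance $\sigma^2$. Each step is therefore active with conditional probability at least $\frac12(1-1/\sqrt{2\pi})>0.3$. By Azuma's inequality and Borel–Cantelli, for large $n$, at least a quarter of the steps are active in every interval $I\subseteq[n,2n)$ of length at least $\sqrt n$.

From now on, fix a path on which these statements, (3), Lemma 2(i) and $\epsilon_t^2=\mathcal O(\log t)$ hold. We may assume that $J_{2n}\le\sqrt n$.

*Choice of an interval.* By Lemma 2(i), a late step that is not $M$-good increases $J$ by at least $c_0^2/2$. By (3) and the same lemma, no such step occurs in $[n,2n)$ once $J_t\ge C\log n$. There are thus $\mathcal O(\log n)$ such steps in $[n,2n)$.

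The dispersion also doubles only $\mathcal O(\log n)$ times. Hence there are an interval $I=[t_0,t_1)\subseteq[n,2n)$ of $M$-good steps and a number $K\in[c,\sqrt n]$ such that
$$|I|\ge\frac{cn}{\log n},\qquad K\le J_{t+1}<2K\quad(t\in I).$$
By (1), $\sum_Ix_t^2\le4K$. By (7), $z_t\le C(|x_t|+\nu+K/n)$ on $I$. Therefore
$$\sum_Iz_t^2\le CG,\qquad G:=K+n\nu^2. \tag{10}$$
By (2), (3) and Cauchy–Schwarz, $m_t^2\le C(1/t+x_t^2/J_t)\log n$. It follows that $\sum_Im_t^2\le C\log n$, and that $e_t^2\le C\log n$ on $I$. Lemma 1 now gives
$$w_{t+1}-w_t=\frac{y_te_t}{J_{t+1}}+\mathcal O\Big(\frac{z_t\log n}{n}\Big),\qquad |y_t|\le Cz_t. \tag{11}$$

*Two estimates of a local time.* Consider
$$L=\sum_{t\in I}\big[F(w_{t+1})-F(w_t)-F'(w_t)(w_{t+1}-w_t)\big].$$
If $|w_{t+1}-w_t|=d$, the corresponding summand is at least $\nu d^2/(2(z_t+d)^2)$, which is nonnegative and increasing in $d$. On an active step, Lemma 2(ii), (11) and $K\le\sqrt n$ give $d\ge cz_t/K$. Such a step contributes at least $c\nu/K^2$, so
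$$L\ge\frac{c\,n\nu}{K^2\log n}. \tag{12}$$

Since $F$ is $1$-Lipschitz, we also have
$$L\le\Big|\sum_I(w_{t+1}-w_t)\Big|+\Big|\sum_IF'(w_t)(w_{t+1}-w_t)\Big|.$$
Expand each sum using (11) and $e_t=\epsilon_{t+1}+m_t$. By (10), $\sum_Ik_t^2\le CG/K^2$. The resulting terms are bounded as follows.

- The terms in $\epsilon_{t+1}$ contribute at most $C\sqrt{G\log n}/K$, by (9).
- The terms in $m_t$ contribute at most $C\sqrt{G\log n}/K$, by Cauchy–Schwarz.
- The remainders contribute at most $C\sqrt{G/n}\,\log n$, by (10).

Since $K\le\sqrt n$, we get $L\le C\sqrt G\log n/K$. Comparison with (12) yields
$$n\nu\le CK\big(\sqrt K+\nu\sqrt n\big)\log^2n .$$
Thus $K^{3/2}\ge cn\nu/\log^2n$ or $K\ge c\sqrt n/\log^2n$. The claim follows from $J_{2n}\ge K$. ∎

*Proof of Theorem 1.* In case (a), Lemma 3 gives $J_t\ge ct^{2(1-a)/3}/\log^2t$, because $2(1-a)/3\le1/2$. By (3), $\hat\theta_t\to\theta$. All late steps are therefore regular, and on them
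$$s_t\le2\beta\nu_t^2,\qquad (p_{t+1}-p^*)^2\le\frac{C\log t}{J_t}+2\nu_t^2=\mathcal O\big(t^{-2(1-a)/3}\log^3t\big).$$
Summation proves (a). In case (b), Lemma 3 gives $J_t\ge ct^{1/3}/\log^3t$, while $\sum_t\nu_t^2<\infty$. The same argument applies. ∎

### C. The Lower Bound

Fix an arbitrary policy. Following the Bayesian embedding of [15], [16], we define a probability measure $\mathbb Q$ under which $\theta$ is random. Let $V_t=\sum_{j\le t}(1,-p_j)^\top(1,-p_j)$. Draw $(D_1,D_2)$ from the standard Gaussian law, draw $\theta$ from $\mathcal N(\hat\theta_2,\sigma^2V_2^{-1})$, and run the policy from day 3 with this parameter.

The vector $(\theta,D_1,D_2)$ has a positive density. Given $\theta$, the law of the path under $\mathbb Q$ is therefore equivalent to its law in the original model. By Fubini's theorem, a statement that holds $\mathbb Q$-almost surely holds almost surely for Lebesgue-almost every $\theta$.

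Under $\mathbb Q$, the posterior given $\mathcal G_t$ is $\mathcal N(\hat\theta_t,\sigma^2V_t^{-1})$. Equivalently, $\alpha-\beta\bar p_t$ and $\beta$ are conditionally independent Gaussians with variances $\sigma^2/t$ and $\sigma^2/J_t$. We use three consequences.

**(Q1)** Given $\mathcal G_t$, the error $e_t$ is a centered Gaussian with variance $\sigma^2(1+1/t+x_t^2/J_t)\in[\sigma^2,C]$.

**(Q2)** On $\{J_t\to\infty\}$, we have $\hat\theta_t\to\theta$ almost surely. Indeed, the martingale $\hat\theta_t=\mathbb E_{\mathbb Q}[\theta\mid\mathcal G_t]$ converges. Also $\mathbb E_{\mathbb Q}[J_t\|\hat\theta_t-\theta\|^2]\le C$, so Fatou's lemma identifies the limit on this event.

**(Q3)** For every $n\ge2$ and $\eta>0$,
$$\mathbb Q\big(\sqrt{J_n}\,|\alpha-2\beta\bar p_n|\le\eta\big)\le\frac{\eta}{\sigma\ell},$$
because the posterior variance of $\alpha-2\beta\bar p_n$ is at least $\sigma^2\ell^2/J_n$.

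The next lemma shows that a smoothed fractional power of $t|w_t|$ has a negative drift, up to a term controlled by the smoothing scale and the exploration cost.

**Lemma 4.** *Fix $M$, $a>0$ and $\kappa\in(0,1)$. Put $\mu_t=t^{-a}$ and $\Psi_t=t^\kappa(w_t^2+\mu_t^2)^{\kappa/2}$. There are constants $c,C,J_0$ such that, on every $M$-good step with $J_t\ge J_0$,*
$$\mathbb E_{\mathbb Q}[\Psi_{t+1}\mid\mathcal G_t]\le\Big(1-\frac c{J_t^2}+\frac C{t^2}\Big)\Psi_t+C(t\mu_t)^\kappa\Big(1+\frac{u_t^2}{\mu_t^2}\Big)\Big(\frac1{J_t^2}+\frac1t\Big).$$

*Proof.* Drop the index $t$ and write $\mathbb E$ for the conditional expectation. Let $f(v)=(v^2+\mu^2)^{\kappa/2}$ and $\rho=(w^2+\mu^2)^{1/2}$. Since $(t+1)\mu_{t+1}/t=\mu(1+\mathcal O(1/t))$, Lemma 1 gives
$$\Psi_{t+1}\le t^\kappa\big(f(w+\Delta)+C\mu^\kappa/t\big). \tag{13}$$
Recall that $J\le J_{t+1}\le CJ$ and $J\le Ct$. In particular, a large $J_0$ forces $t$ to be large. Lemma 1 and (Q1) imply
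$$|\mathbb E\Delta|\le\frac Ct\Big(\frac{|w|}J+|u|\Big),\qquad \mathbb E|\Delta|^k\le C\,\frac{(|w|+|u|)^k}{J^k}\quad(k=2,3).$$
Using $\Delta^2\ge\frac12(ye/J_{t+1})^2-r^2$ and $y^2\ge\frac12A^2w^2-B^2u^2$, we also get
$$\mathbb E\Delta^2\ge\frac{c\rho^2-C(\mu^2+u^2)}{J^2}.$$
The derivatives of $f$ satisfy $|f^{(k)}(v)|\le C(v^2+\mu^2)^{(\kappa-k)/2}$ for $k\le3$, and
$$f''(w)=-\kappa(1-\kappa)\rho^{\kappa-2}+\kappa(2-\kappa)\mu^2\rho^{\kappa-4}.$$

Suppose first that $|u|\le\rho$. For every real $\Delta$,
$$f(w+\Delta)\le f(w)+f'(w)\Delta+\tfrac12f''(w)\Delta^2+C\rho^{\kappa-3}|\Delta|^3 .$$
For $|\Delta|\le\rho/2$ this is Taylor's theorem. For $|\Delta|>\rho/2$, each of the other terms is bounded in absolute value by a constant times $\rho^{\kappa-3}|\Delta|^3$. Taking expectations and using $\rho\ge\mu$, we obtain
$$\mathbb Ef(w+\Delta)\le\rho^\kappa\Big(1-\frac c{J^2}+\frac C{J^3}+\frac C{tJ}\Big)+\frac{C\mu^{\kappa-1}|u|}{t}+\frac{C\mu^{\kappa-2}(\mu^2+u^2)}{J^2}. \tag{14}$$

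Suppose next that $|u|>\rho$. The global bounds $|f'|\le C\mu^{\kappa-1}$ and $|f''|\le C\mu^{\kappa-2}$ give
$$\mathbb Ef(w+\Delta)\le\rho^\kappa+\frac{C\mu^{\kappa-1}|u|}t+\frac{C\mu^{\kappa-2}u^2}{J^2}.$$
Here $\rho^\kappa\le\mu^{\kappa-2}u^2$, so (14) holds again after increasing $C$.

For large $J_0$, we have $C/J^3+C/(tJ)\le c/(2J^2)+C'/t^2$. Also $|u|/\mu\le1+u^2/\mu^2$. Substituting these bounds into (14) and using (13) proves the lemma. ∎

We will apply the following theorem of Robbins and Siegmund [18]. Suppose that nonnegative adapted variables satisfy
$$\mathbb E[X_{t+1}\mid\mathcal G_t]\le(1+\lambda_t)X_t+Y_t-Z_t .$$
Then, almost surely on $\{\sum\lambda_t<\infty,\ \sum Y_t<\infty\}$, the sequence $X_t$ has a finite limit and $\sum Z_t<\infty$.

The next lemma bounds the dispersion that a given budget can sustain. Its proof shows that any growth rate above the critical one implies a still larger rate, until a contradiction is reached.

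**Lemma 5.** *Let $-3/2\le b\le1/2$ and $\gamma_*=(1+b)/3$. If $\gamma\ge0$ and $\gamma>\gamma_*$, then the event*
$$E_\gamma=\{\theta\in\Theta,\ \ S^\circ(n)=\mathcal O(n^b),\ \ J_t/t^\gamma\to\infty\}$$
*has $\mathbb Q$-probability zero.*

*Proof.* Put $a=(1-b)/2$ and $\mu_t=t^{-a}$. On $E_\gamma$, (Q2) gives $\hat\theta_t\to\theta$. All late steps are thus $M$-good for some integer $M$. By taking a countable union, we may fix $M$. Since $s_t\ge u_t^2/M$ on these steps,
$$\sum_{n\le t<2n}u_t^2=\mathcal O(n^b),\qquad \sum_{n\le t<2n}\Big(1+\frac{u_t^2}{\mu_t^2}\Big)=\mathcal O(n). \tag{15}$$

Consider any $\chi>0$ such that
$$\chi>\frac{1+b}2+(1-2\gamma)_+ . \tag{16}$$
Since $1-a=(1+b)/2$, we can choose $\kappa<1$ with $\kappa\chi>\kappa(1-a)+(1-2\gamma)_+$.

Apply the Robbins–Siegmund theorem with $X_t=t^{-\kappa\chi}\Psi_t$, $\lambda_t=C/t^2$ and $Z_t=cX_t/J_t^2$. On steps covered by Lemma 4, let $Y_t$ be $t^{-\kappa\chi}$ times the last term in that lemma. On other steps, let $Y_t=\mathbb E_{\mathbb Q}[X_{t+1}\mid\mathcal G_t]+Z_t$. This is finite because $w_{t+1}$ is a quadratic polynomial in $e_t$.

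On $E_\gamma$, only finitely many steps are of the second kind. By (15), the sum of $Y_t$ over $[n,2n)$ is
$$\mathcal O\big(n^{-\kappa\chi+\kappa(1-a)+(1-2\gamma)_+}\big),$$
which is summable over dyadic $n$. Hence $X_t$ is bounded and $\sum X_t/J_t^2<\infty$. It follows that $\sum X_t^{2/\kappa}/J_t^2<\infty$ as well. Thus, almost surely on $E_\gamma$,
$$|w_t|=\mathcal O(t^{\chi-1}),\qquad \sum_t\frac{t^{2-2\chi}w_t^2}{J_t^2}<\infty. \tag{17}$$
By (7), we also have, for large $t$,
$$x_t^2\le C\big(u_t^2+w_t^2+J_t^2/t^2\big). \tag{18}$$

*Case $\gamma>1/2$.* Choose $\chi$ with $1/2<2\chi-1<\gamma$. Then (16) holds. By (1), (17) and (18),
$$\log\frac{J_{t+1}}{J_t}\le\frac{x_t^2}{J_t}\le C\Big(\frac{u_t^2}{t^\gamma}+t^{2\chi-2-\gamma}+\frac{J_t}{t^2}\Big).$$
The first two terms are summable. Since $g_t\to p^*$ and (15) holds, $J_t\le\sum_{j\le t}(p_j-p^*)^2=o(t)$. Therefore $\log J_t=o(\log t)$, which contradicts the definition of $E_\gamma$.

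*Case $\gamma\le1/2$.* Define $\chi$ by $2-2\chi=2\gamma-\gamma_*$. Then $0<\chi<1$, and (16) reduces to $\gamma>\gamma_*$. Note also that $b\le\gamma_*<2\gamma$. Since $J_t\to\infty$, equations (15), (17) and (18) give
$$\frac1{J_n}=\sum_{t\ge n}\Big(\frac1{J_t}-\frac1{J_{t+1}}\Big)\le\sum_{t\ge n}\frac{x_t^2}{J_t^2}=\mathcal O\big(n^{b-2\gamma}+n^{2\chi-2}+n^{-1}\big).$$
Hence $J_n\ge cn^{\min\{1,\,2\gamma-\gamma_*\}}$.

The number $\gamma'=\gamma+(\gamma-\gamma_*)/2$ is at most $5/6$ and is strictly below $2\gamma-\gamma_*$. So $E_\gamma\subseteq E_{\gamma'}$ up to a null set. Each repetition multiplies $\gamma-\gamma_*$ by $3/2$, and finitely many repetitions lead to the first case. ∎

*Proof of Theorem 2.* We work under $\mathbb Q$ on the event $\{\theta\in\Theta,\ S^\circ(n)=\mathcal O(n^b)\}$.

(a) Apply (Q3) with $\eta=1/\log^2n$, and note that $\alpha-2\beta\bar p_n=2\beta(p^*-\bar p_n)$. Borel–Cantelli and (4) give, for all large dyadic $n$,
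$$R_n\ge\beta n(\bar p_n-p^*)^2\ge\frac{n}{4\beta J_n\log^4n}.$$
Let $\gamma>(1+b)/3$ be rational. By Lemma 5, $J_t=\mathcal O(t^\gamma)$ along a subsequence. Since $J_t$ is nondecreasing, the same holds along a subsequence of dyadic times. Thus $\limsup_T\log R_T/\log T\ge1-\gamma$. Letting $\gamma$ decrease to $(1+b)/3$ proves (a).

(b) We may assume that $-3/2\le b<-1$. Lemma 5 with $\gamma=0$ shows that $J_t$ is bounded. Hence $\sum x_t^2<\infty$, and so $\sum|x_t|/(t+1)<\infty$. Therefore $\bar p_t$ converges, and $p_{t+1}=\bar p_t+x_t$ has the same limit.

If this limit is $p^*$, then $\sqrt{J_n}\,|\alpha-2\beta\bar p_n|\to0$. By (Q3) and Fatou's lemma, that event has probability zero. ∎

### D. The Learning Threshold

It remains to show that (5) rules out bounded dispersion. When $J_t$ is bounded, the noise can reverse the sign of $w_t$. As a result, moments of $|w_t|$ of order slightly below one tend to increase.

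**Lemma 6.** *If (5) holds, then under Algorithm 1, $J_t\to\infty$ almost surely for every $\theta\in\Theta$.*

*Proof.* Take $M$ from Lemma 2 and fix an integer $H$. For a small $\eta>0$ to be chosen, call step $t$ *quiet* if it is $M$-good and
$$J_t\le H,\qquad |w_t|\le\eta,\qquad|\bar\epsilon_t|\le\eta,\qquad \nu_t\le\eta,\qquad 1/t\le\eta .$$
This event belongs to $\mathcal F_t$. On $\{\sup_tJ_t\le H\}$ we have $x_t\to0$. By Lemma 2(i) and (7), all late steps are then quiet, almost surely.

The constants below may depend on $H$ but not on $\eta$. On a quiet step, (7), (2) and (1) show that $|x_t|$, $|m_t|$ and $J_{t+1}-J_t$ are at most $C\eta$. Put
$$z=|w_t|+\nu_t,\qquad v=\frac{w_t}z,\qquad\lambda=\frac{y_t}{zJ_t}.$$
Lemma 1 gives
$$\frac{w_{t+1}}z=v+\lambda\epsilon_{t+1}+\mathcal O\big(\eta(1+\epsilon_{t+1}^2)\big). \tag{19}$$
Here $|v|\le1$ and $|\lambda|\le C$. By Lemma 2(ii), $|\lambda|\ge c$ for at least one of the two signs.

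For $\epsilon\sim\mathcal N(0,\sigma^2)$, the function
$$\Phi(v,\lambda,\kappa)=\mathbb E|v+\lambda\epsilon|^\kappa-|v|^\kappa$$
is uniformly continuous on $[-1,1]\times[-C,C]\times[1/2,1]$. At $\kappa=1$ it is nonnegative. It is strictly positive there when $\lambda\ne0$, because $v+\lambda\epsilon$ takes both signs. By compactness, there are $\kappa\in[1/2,1)$ and $c_1>0$, independent of $\eta$, such that the average of $\Phi$ over the two signs is at least $3c_1$.

Let $N_t=\min\{|w_t|,1\}^\kappa$. By subadditivity of $|\cdot|^\kappa$, the remainder in (19) changes the $\kappa$-th moment by at most $C\sqrt\eta$. Moreover,
$$N_{t+1}\ge|w_{t+1}|^\kappa-w_{t+1}^2,\qquad \mathbb E[w_{t+1}^2\mid\mathcal F_t]\le Cz^2\le C\eta z^\kappa .$$
For small enough $\eta$, every quiet step therefore satisfies
$$\mathbb E[N_{t+1}\mid\mathcal F_t]\ge N_t+c_1z^\kappa\ge N_t+c_1\nu_t^\kappa .$$

Let $\tau$ be the first step at or after $k$ that is not quiet. Since $0\le N_t\le1$, optional stopping gives
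$$c_1\,\mathbb E\sum_{k\le t<\tau}\nu_t^\kappa\le1 .$$
By (5), $\tau$ is finite almost surely. This holds for every $k$, so $\mathbb P(\sup_tJ_t\le H)=0$. A union over $H$ completes the proof. ∎

*Proof of Theorem 3.* Suppose that (5) holds. Lemma 6 and (Q2) give $\hat\theta_t\to\theta$ almost surely, for almost every $\theta\in\Theta$. All late steps are then regular, and $p_t\to p^*$.

Otherwise, $\sum\nu_t^\kappa<\infty$ for some $\kappa<1$. Since $\nu_t$ is nonincreasing, $\nu_t=\mathcal O(t^{-1/\kappa})$. By (3), $\hat\beta_t=\mathcal O(\sqrt{\log t})$. Hence
$$S^\circ(n)=\mathcal O\big(n^{1-2/\kappa}\sqrt{\log n}\big)=\mathcal O(n^b)$$
for some $b<-1$, and Theorem 2(b) applies. ∎

## V. Conclusion

We determined how regret depends on the estimated revenue that a least-squares seller gives up in order to explore. A cost of order $T^b$ per doubling of the horizon permits the regret exponent $(2-b)/3$ and no smaller one. A finite total cost permits the exponent $2/3$, and polynomially decaying perturbations lead to the optimal price down to size $1/t$. Both sides of the trade-off follow from one recursion for the influence of a new observation.

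The results concern one product with Gaussian noise. The lower bound identifies the exponent along a subsequence of horizons, and Theorems 2 and 3 allow a null set of parameters. The exact logarithmic factors and the trade-off for several products remain open.
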